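\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\mle}{\hat{\theta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\dv}{\mathrm{div}_{\mu}}

\newcommand{\proof}{\par\medskip\noindent\textit{Proof.}\\}
\newcommand{\lemma}[1]{\par\medskip\noindent\textit{Lemma #1.}\\}
\newcommand{\proposition}[1]{\par\medskip\noindent\textit{Proposition #1.}\\}
\newcommand{\theorem}[1]{\par\medskip\noindent\textit{Theorem #1.}\\}
\newcommand{\qed}{\par\noindent\textit{Q.E.D.}\par\medskip}

\begin{document}

\title{Superharmonic Priors and the Risk Difference \\
of the Bayesian Spectral Density \\ in the Vector ARMA Model}
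\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The vector autoregressive moving average (VARMA) model is a standard description of a multivariate time series.
We study the Bayesian estimation of its spectral density matrix under the Kullback-Leibler loss.
For scalar series, Tanaka and Komaki showed that the Jeffreys prior can be improved asymptotically
if the model manifold carries a positive superharmonic function.
We extend their theorem to series of every dimension $m$ and remove this hypothesis.
With $\mathcal{I}$ the mutual information between past and future, $e^{-m\mathcal{I}}$ is superharmonic
on every VARMA$(p,q)$ model and on every state space model of fixed degree.
In the VARMA model, with priors restricted to any compact neighborhood of the true parameter,
it lowers the risk by at least $m^3\{p(p+1)+q(q+1)\}/(2n^2)$ up to smaller terms.
In the VAR$(p)$ model, the factor $e^{-2m\mathcal{I}}$ gives the constant gain $m^3p(p+1)/n^2$.
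This is the best uniform gain among invariant priors, and it is within four percent of the best among all smooth priors.
\end{abstract}

\maketitle

\section{Introduction}

Consider the choice of a prior for a parametric model when nothing is known about the parameter.
The usual default is the Jeffreys prior $\pi_J$, the volume element of the Fisher metric.
For independent observations, Komaki~\cite{Komaki2006} proved that a prior $h\pi_J$ predicts better,
at the order $n^{-2}$ of the risk, when $h$ is a nonconstant positive superharmonic function.
Tanaka and Komaki~\cite{TK} obtained the same conclusion for the spectral density of a scalar ARMA process.
Their theorem assumes that such a function $h$ is available, and it gives no lower bound for the improvement.

In the present paper we treat $m$-dimensional series.
We give one formula for $h$ that works for every dimension and all orders, with a positive lower bound
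for the improvement that does not depend on the parameter.
For vector autoregressions we also show that the improvement is nearly the largest possible.

\subsection{General setting}

Let $x_1,\dots,x_n\in\real^m$ be observed from a stationary Gaussian process with mean zero.
We put $z=e^{i\omega}$ and normalize the spectral density matrix as $S=\sum_k E[x_{t+k}x_t']z^k$.
An integral sign without a measure stands for $\frac{1}{2\pi}\int_{-\pi}^{\pi}\rmd\omega$.
The true density $S_0=S_{\theta_0}$ lies in a family $\{S_\theta:\theta\in\Theta\}$,
and the loss of an estimate $\hat S$ is the Kullback-Leibler divergence
\[
D(S_0\|\hat S):=\half\int\left\{\Tr(\hat S^{-1}S_0)-m-\log\det(\hat S^{-1}S_0)\right\}.
\]
For $m=1$ this is the loss used in \cite{Komaki1999,TK}.

\subsection{Bayesian framework}

By a prior we mean a smooth positive density $f$ on $\Theta$, proper or not.
Writing $p_\theta(x)$ for the exact likelihood, we define the Bayesian spectral density on a set $K\subseteq\Theta$ by
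\[
\hat S_f^K(\omega):=\frac{\int_K S_\theta(\omega)\,p_\theta(x)f(\theta)\,\rmd\theta}{\int_K p_\theta(x)f(\theta)\,\rmd\theta}.
\]
The set $K$ cannot be dispensed with for the Jeffreys prior.
In a vector autoregression with $m\ge2$, its posterior on $\Theta$ is improper however long the series is (Lemma 5).
We therefore compare priors on an arbitrary compact set $K$ with $\theta_0$ in its interior.
The principal term of the risk difference will not depend on $K$.

\subsection{Choice of a noninformative prior}

The existence of a nonconstant positive superharmonic function is equivalent to that of a Green function~\cite{Komaki2006},
but this criterion does not supply a formula.
Explicit functions were found for the scalar AR(2) model by Tanaka and Komaki~\cite{TK2008}
and for the scalar AR$(p)$ model by Tanaka~\cite{Tanaka2018}.
Choi and Mullhaupt~\cite{CM} constructed them for scalar filters with complex parameters, whose geometry is K\"ahler.
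Wu~\cite{Wu} took up the question for vector autoregressions and computed the Fisher metric as a step towards it.
We know of no solution for $m\ge2$.

The closest earlier result is that of Oda and Komaki~\cite{OK}.
For the complex scalar AR$(p)$ model they multiplied $\pi_J$ by a negative power of the determinant of the covariance matrix
and obtained the constant gain $2p(p+1)/n^2$.
Our priors are modeled on theirs. They are
\begin{equation}
\pi_t:=e^{-tQ}\pi_J,\qquad 0<t\le m, \label{eq:prior}
\end{equation}
where $Q=2\mathcal{I}$ is twice the mutual information between past and future.
The calculation in \cite{OK} uses the K\"ahler structure and takes the roots of the autoregressive polynomial as coordinates.
For a real matrix-valued density we work instead with the left and right spectral factors.
The main step is the inequality $\Delta Q\ge\frac m2|\nabla Q|^2+m^2\{p+q+(p-q)^2\}$.

\subsection{Construction}

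Section II defines the models and records a trace formula.
In Section III we compute the Laplacian of $Q$.
In Section IV we prove the expansion of the risk difference for vector series, with a bound on the remainder.
Section V combines the two in Theorem 1, and Theorem 2 there gives the optimality for vector autoregressions.
Three auxiliary estimates are proved in the appendices.

\section{Preliminary}

\subsection{Notation and assumption}

A prime denotes the transpose, $*$ the conjugate transpose on $|z|=1$, and $|\cdot|$ the Frobenius norm of a matrix.
For a matrix function $F=\sum_kF_{[k]}z^k$ we put
\[
\|F\|^2:=\int\Tr FF^*,\qquad \cN F:=z\frac{\rmd F}{\rmd z}=\sum_k kF_{[k]}z^k .
\]
We call $F$ \textit{real} if all $F_{[k]}$ are real.
The subspaces of $L^2$ spanned by the powers $k\ge0$ and $k<0$ are $H^2$ and $H^2_-$,
with orthogonal projections $\Pi_+$ and $\Pi_-$.
A rational matrix function is \textit{analytic} if it has no pole in $|z|\le1$,
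\textit{outer} if it and its inverse are analytic,
and \textit{inner} if it is analytic and unitary on $|z|=1$.
A constant matrix is \textit{stable} if its spectral radius is less than one.

We consider densities $S=H\Sigma H^*$, where the innovation covariance $\Sigma$ ranges over the set $\cP$
of real positive definite matrices and $H$ ranges over one of the following families of real outer functions.
\begin{enumerate}
\item[(V)] \textit{The VARMA$(p,q)$ model}, $p+q\ge1$.
Here $H=a^{-1}b$ with outer polynomials $a=I+A_1z+\dots+A_pz^p$ and $b=I+B_1z+\dots+B_qz^q$.
We impose Hannan's conditions: $a,b$ are left coprime and $(A_p,B_q)$ has rank $m$, where $A_0=B_0=I$.
They define an open set of coefficients, on which $H$ determines $(a,b)$~\cite{Hannan,HD}.
They hold automatically if $pq=0$.
\item[(S)] \textit{The state space model of McMillan degree $d\ge1$}.
Here $H=I+zC(I-zA)^{-1}B$, where $A$ is $d\times d$, the triple $(A,B,C)$ is controllable and observable,
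and $A$ and $A-BC$ are stable.
These functions form a smooth manifold of dimension $2md$, whose local coordinates are smooth functions
of finitely many $H_{[k]}$~\cite[Chap.~2]{HD}.
For this model we set $p=q:=d/m$, which need not be an integer.
\end{enumerate}
In both cases we write
\[
\nu:=m^2(p+q),\qquad r:=p-q,
\]
so that $r$ is an integer and $\dim\Theta=\nu+m(m+1)/2$.

Each $S$ has two factorizations by real outer functions~\cite[Chap.~1]{HD},
\[
S=WW^*=V^*V,\qquad W=H\Sigma^{1/2}.
\]
We take $V(0)$ upper triangular with positive diagonal.
By the implicit function theorem, $V$ then depends smoothly on $\theta$ in the norm $\sum_k(1+|k|)^2|V_{[k]}|$.
The function
\[
U:=W^{-1}V^*=W^*V^{-1}
\]
is unitary on the circle, and its determinant has winding number zero.

A dot denotes differentiation along a curve in $\Theta$. We represent the tangent vector of the curve by
\[
Z:=W^{-1}\dot SW^{-*}=F+F^*,\qquad F:=W^{-1}\dot W .
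\]
The Fisher metric is
\begin{equation}
g(Z,Z)=\half\|Z\|^2=\half|Z_{[0]}|^2+\sum_{k\ge1}|Z_{[k]}|^2 . \label{eq:metric}
\end{equation}
It is nondegenerate. Indeed $Z=0$ forces $\dot H=0$ and $\dot\Sigma=0$, which settles the case (S).
In the case (V) it gives $\dot b=\dot aH$. Then $H$ is constant along the line $(a+s\dot a,b+s\dot b)$,
and identifiability gives $\dot a=\dot b=0$.
The gradient $\nabla$, the length $|\nabla\,\cdot\,|$, the Laplace-Beltrami operator $\Delta$
and the Jeffreys prior $\pi_J=\sqrt{\det g}$ all refer to this metric.

\subsection{Mutual information between past and future}

Let $\bT_n(S)=(S_{[i-j]})_{i,j=1}^n$ be the covariance matrix of the sample. We define
\[
Q_n:=\log\det\bT_n(S)-n\log\det\Sigma,\qquad Q:=\lim_{n\to\infty}Q_n ,
\]
and recall that $\log\det\Sigma=\int\log\det S$.
The number $Q_n/2$ is the mutual information between $(x_1,\dots,x_n)$ and $(x_t)_{t\le0}$. Hence $0\le Q_n\uparrow Q$.

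The limit has a closed form.
Realize the process as $x_t=Cs_t+e_t$, $s_{t+1}=As_t+Be_t$, with $A$ and $A^\times:=A-BC$ stable.
Filtering $x_1,\dots,x_n$ by $H^{-1}$ is a linear map of determinant one, and it produces the vectors
$e_t+C(A^\times)^{t-1}s_1$. Therefore
\[
e^{Q}=\det(I+PO),\qquad P=APA'+B\Sigma B',\qquad O=(A^\times)'OA^\times+C'\Sigma^{-1}C .
\]
Thus the factor $e^{-tQ}$ in (\ref{eq:prior}) is computed by solving two linear equations.

\subsection{Trace formula}

For a square rational function $\Psi$ that is unitary on the circle, put $\tau_\Psi:=(\cN\Psi)\Psi^*$.
This matrix is Hermitian, and $\deg\Psi:=\int\Tr\tau_\Psi$ is the winding number of $\det\Psi$.

\lemma{1}
(a) For multiplication by a continuous matrix function $Y$,
\[
\Tr\{(\Pi_+-\Psi\Pi_+\Psi^*)Y\}=\int\Tr(\tau_\Psi Y).
\]
(b) If $\Psi$ is inner, then $\tau_\Psi\ge0$ and $\cK_\Psi:=H^2\ominus\Psi H^2$ has dimension $\deg\Psi$.
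The trace of the quadratic form $\sum_{k\ge0}(k+1)|u_{[k]}|^2$ on $\cK_\Psi$ equals $\half(\deg\Psi+\|\cN\Psi\|^2)$.
\proof
The operator $\Pi_+-\Psi\Pi_+\Psi^*$ has finite rank and the smooth kernel
$\kappa(z,w)=\{I-\Psi(z)\Psi(w)^*\}/(1-z\bar w)$. Taylor expansion gives
\[
\kappa(we^{s},w)=\tau_\Psi(w)+\frac s2\left\{(\cN^2\Psi)\Psi^*-\tau_\Psi\right\}(w)+O(s^2).
\]
The value at $s=0$ proves (a).
If $\Psi$ is inner, the operator is the projection onto $\cK_\Psi$.
So $\kappa(z,w)=\sum_ju_j(z)u_j(w)^*$ for an orthonormal basis $\{u_j\}$, which gives $\tau_\Psi\ge0$ and the dimension.
The coefficient of $s$ gives $\sum_j\langle\cN u_j,u_j\rangle=\half(\|\cN\Psi\|^2-\deg\Psi)$,
since $\cN$ is symmetric. Adding the dimension completes the proof.
\qed

\section{Laplacian of the Mutual Information}

\subsection{First and second variations}

The first formula in the next lemma is a form of Widom's variational formula for block Toeplitz determinants~\cite{Widom1}.
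We include a proof in our notation.

\lemma{2}
The function $Q$ is smooth. Along a curve in $\Theta$, put $Y:=U^*ZU$ and
$X:=W^{-1}(\ddot S-\dot SS^{-1}\dot S)W^{-*}$. Then
\begin{eqnarray}
\dot Q&=&-\int\Tr(\tau_UZ), \label{eq:first}\\
\ddot Q&=&\sum_{k\ge1}k\left(|Z_{[k]}|^2+|Y_{[k]}|^2\right)-\int\Tr(\tau_UX). \label{eq:second}
\end{eqnarray}
\proof
The matrix $\bT_n(S)$ is the Gram matrix of the columns of $V,zV,\dots,z^{n-1}V$, and $\dot S=V^*YV$.
So the derivative of $\log\det\bT_n(S)$ is $\Tr(\Pi_nY)$, where $\Pi_n$ projects onto the span of these columns.
Put $\Psi=z^nU^*$. Since $V=U^*W^*$ and $W^*H^2_-=H^2_-$, the span is
\[
VH^2\cap z^nVH^2_-=H^2\cap\Psi H^2_- .
\]
Thus $I-\Pi_n$ projects onto the sum of the ranges of $\Pi_-$ and $\Psi\Pi_+\Psi^*$.
The product of these two projections has trace norm $\epsilon_n\le m\sum_{k>n}k|U_{[k]}|$, which tends to zero.

Let $\mathcal{J}$ be the addition map on the orthogonal direct sum of the two ranges. Then
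\[
I-\Pi_n=\mathcal{J}(\mathcal{J}^*\mathcal{J})^{-1}\mathcal{J}^*,\qquad
\Pi_-+\Psi\Pi_+\Psi^*=\mathcal{J}\mathcal{J}^*,
\]
and $\mathcal{J}^*\mathcal{J}-I$ has trace norm $2\epsilon_n$.
Hence $\Pi_n=\Pi_+-\Psi\Pi_+\Psi^*+O(\epsilon_n)$ in trace norm.
Since $\tau_\Psi=nI-U^*\tau_UU$, Lemma 1(a) gives
\[
\Tr(\Pi_nY)=n\int\Tr Y-\int\Tr(\tau_UZ)+o(1),
\]
locally uniformly along the curve. The first term is the derivative of $n\int\log\det S$.
This proves (\ref{eq:first}), and with it the smoothness of $Q$.

Next put $\Omega:=W^{-1}\cN W$ and $\tilde\Omega:=(\cN V)V^{-1}$.
Applying $\cN$ to $U=W^{-1}V^*$ gives $-\tau_U=\Omega+U\tilde\Omega^*U^*$. So for every real Hermitian function $Z$,
\begin{equation}
-\int\Tr(\tau_UZ)=\int\Tr(\Omega Z)+\int\Tr(\tilde\Omega\,U^*ZU). \label{eq:split}
\end{equation}
From $\dot W=WF$ and $Z=F+F^*$ we find
\[
\dot\Omega=\cN F+[\Omega,F],\qquad \dot Z=X+Z^2-FZ-ZF^*=X-[F,Z].
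\]
The two commutators cancel in the derivative of $\Tr(\Omega Z)$.
Since $F$ is analytic, the derivative of $\int\Tr(\Omega Z)$ is therefore
\[
\int\Tr\{(\cN F)Z\}+\int\Tr(\Omega X)=\sum_{k\ge1}k|Z_{[k]}|^2+\int\Tr(\Omega X).
\]
The same calculation for the transposed density $S'=V'(V')^*$ shows that the derivative of $\int\Tr(\tilde\Omega Y)$ is
$\sum_{k\ge1}k|Y_{[k]}|^2+\int\Tr(\tilde\Omega\,U^*XU)$.
Adding the two and using (\ref{eq:split}) for $X$, we obtain (\ref{eq:second}).
\qed

\subsection{Description of the tangent space}

For real inner $m\times m$ functions $\Phi_1,\Phi_2$, let $\cT(\Phi_1,\Phi_2)$ be the space of real Hermitian
$Z\in L^2$ such that $\Phi_2Z\Phi_1\in H^2$.
Write $Z=Z_{[0]}+zu+(zu)^*$ with $u\in H^2$. The condition says that $\Phi_1^*u\Phi_2^*\in H^2_-$,
that is, $u\perp\Phi_1H^2\Phi_2$. Stacking the columns of $u$, it reads
\[
u\in\cK_{\Phi_2'\otimes\Phi_1}.
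\]
This space has a real orthonormal basis, and $\deg(\Phi_2'\otimes\Phi_1)=m(\deg\Phi_1+\deg\Phi_2)$.
Suppose that this degree equals $\nu$. Then (\ref{eq:metric}) and Lemma 1(b) give
\begin{equation}
\dim\cT(\Phi_1,\Phi_2)=\dim\Theta,\qquad
\sum_{Z}\sum_{k\ge1}k|Z_{[k]}|^2=\half\left\{\nu+\|\cN(\Phi_2'\otimes\Phi_1)\|^2\right\}, \label{eq:trace}
\end{equation}
where $Z$ runs through a $g$-orthonormal basis of $\cT(\Phi_1,\Phi_2)$.

\lemma{3}
At each point of a dense subset of $\Theta$ there are real inner functions $\Phi_1$ and $\Phi_2$, of degrees $mq$ and $mp$,
such that $z^rW^{-*}\Phi_1$ and $z^{-r}\Phi_2W^*$ are analytic and the tangent space equals $\cT(\Phi_1,\Phi_2)$.
\proof
For the last assertion it is enough to show that $\Phi_2F^*\Phi_1$ is analytic for every curve.
The tangent space is then contained in $\cT(\Phi_1,\Phi_2)$, and the dimensions agree by (\ref{eq:trace}).

\textit{Model} (V). We impose two conditions.
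First, $\det a$ has degree $mp$ and is prime to $\det b$.
Second, $(u,v)\mapsto av-bu$ is a bijection from pairs of matrix polynomials of degrees at most $p$ and $q$
to those of degree at most $p+q$, all without constant term.
Each condition is the nonvanishing of a polynomial in the coefficients.
Both hold for $b=I$ and $a=(1+z^p/2)I$, or $a=I$ if $p=0$. So they hold on a dense set.

Solving $av-bu=b-a$, we get $a(I+v)=b(I+u)$. By the first condition $\det(I+u)=\det a$, so $I+u$ is outer.
Put $\beta=b\Sigma^{1/2}$, $\alpha=\Sigma^{-1/2}(I+u)$ and $\gamma=I+v$. Then
\[
W=a^{-1}\beta=\gamma\alpha^{-1},\qquad F=\beta^{-1}c\,\alpha^{-1},\qquad c:=\dot\beta\alpha-\dot a\gamma ,
\]
and the polynomial $c$ has degree at most $p+q$.
Take real outer $\tilde\alpha,\tilde\beta$ with $\alpha^*\alpha=\tilde\alpha\tilde\alpha^*$ and $\beta\beta^*=\tilde\beta^*\tilde\beta$, and set
\[
\Phi_1:=z^q\beta^*\tilde\beta^{-1},\qquad \Phi_2:=z^p\tilde\alpha^{-1}\alpha^* .
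\]
These functions are inner, of degrees $mq$ and $mp$. The three functions
\[
z^rW^{-*}\Phi_1=z^pa^*\tilde\beta^{-1},\quad
z^{-r}\Phi_2W^*=\tilde\alpha^{-1}z^q\gamma^*,\quad
\Phi_2F^*\Phi_1=\tilde\alpha^{-1}z^{p+q}c^*\tilde\beta^{-1}
\]
are analytic, as required.

\textit{Model} (S). Here $r=0$. Put $R=(I-zA)^{-1}$ and $R^\times=(I-zA^\times)^{-1}$.
The identities $H^{-1}=I-zCR^\times B$ and $H^{-1}CR=CR^\times$ give
\[
H^{-1}\dot H=H^{-1}\dot C(zRB)+(zCR^\times)\dot B+(zCR^\times)\dot A(zRB).
\]
Hence $F=uM_0v$, $W^{-1}=uM_1$ and $W=M_2v$ for constant matrices $M_j$, where
\[
u:=\left(I,\ z\Sigma^{-1/2}CR^\times\right),\qquad v:=\begin{pmatrix}I\\ zRB\Sigma^{1/2}\end{pmatrix}.
\]
By observability, the columns of $\Sigma^{-1/2}CR^\times$ span a $d$-dimensional subspace of $H^2$.
It is invariant under the backward shift, so by the Beurling-Lax theorem~\cite{Lax} it is $\cK_{\Phi_1}$
for an inner $\Phi_1$ of degree $d$.
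A real $\Phi_1$ is obtained as follows. Choose a real state basis in which the stacked matrix
$\binom{A^\times}{\Sigma^{-1/2}C}$ has orthonormal columns, complete it to a real orthogonal matrix by columns $\binom{B_1}{D_1}$,
and take $\Phi_1=D_1+z\Sigma^{-1/2}CR^\times B_1$.
Since $\Phi_1^*\cK_{\Phi_1}\subset H^2_-$, the function $u^*\Phi_1$ is analytic.

Likewise, by controllability, the columns of $(RB\Sigma^{1/2})'$ span $\cK_{\Phi_2'}$ for a real inner $\Phi_2$ of degree $d$,
and $\Phi_2v^*$ is analytic. So $W^{-*}\Phi_1$, $\Phi_2W^*$ and $\Phi_2F^*\Phi_1$ are analytic.
\qed

\subsection{Evaluation of $\Delta Q$}

\proposition{1}
In the models (V) and (S), the inequalities
\begin{eqnarray}
\Delta Q-\frac m2|\nabla Q|^2&\ge&m^2\{p+q+(p-q)^2\}, \label{eq:A}\\
\Delta Q&\ge&m^2(p+q)(p+q+1) \label{eq:B}
\end{eqnarray}
hold on all of $\Theta$. If $pq=0$, then (\ref{eq:A}) is an equality.
\proof
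By continuity we may work at a point where Lemma 3 applies. The functions
\[
\Phi_3:=z^rU^*\Phi_1=V(z^rW^{-*}\Phi_1),\qquad \Phi_4:=z^{-r}\Phi_2U=(z^{-r}\Phi_2W^*)V^{-1}
\]
are real and inner, of degrees $mp$ and $mq$. They satisfy
\begin{equation}
z^{-r}U=\Phi_1\Phi_3^{-1}=\Phi_2^{-1}\Phi_4,\qquad \Phi_4(U^*ZU)\Phi_3=\Phi_2Z\Phi_1 . \label{eq:square}
\end{equation}

We first find the gradient. By (\ref{eq:square}),
\[
\Phi_2\tau_U\Phi_1=r\Phi_2\Phi_1+\Phi_2\,\cN\Phi_1-\Phi_4\,\cN\Phi_3 ,
\]
which is analytic. So $\tau_U$ is a tangent vector, and (\ref{eq:metric}) and (\ref{eq:first}) give
\[
\nabla Q=-2\tau_U,\qquad |\nabla Q|^2=2\|\tau_U\|^2 .
\]

The geodesic equation for the metric $\half\int\Tr(S^{-1}\dot S)^2$ says that the function $X$ of Lemma 2
is orthogonal to the tangent space. Hence the last term of (\ref{eq:second}) vanishes on geodesics through our point,
and the Hessian of $Q$ is $\sum_{k\ge1}k(|Z_{[k]}|^2+|Y_{[k]}|^2)$.
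By (\ref{eq:square}), the map $Z\mapsto Y$ is an isometry of $\cT(\Phi_1,\Phi_2)$ onto $\cT(\Phi_3,\Phi_4)$.
Applying (\ref{eq:trace}) to both spaces, we get
\begin{equation}
\Delta Q=\nu+\half\|\cN(\Phi_2'\otimes\Phi_1)\|^2+\half\|\cN(\Phi_4'\otimes\Phi_3)\|^2 . \label{eq:lap}
\end{equation}
Each of the two Kronecker products $\Psi$ has size $m^2$ and degree $\nu$.
The Cauchy-Schwarz inequality gives $\|\cN\Psi\|^2=\int\Tr\tau_\Psi^2\ge\nu^2/m^2$, which proves (\ref{eq:B}).

For (\ref{eq:A}), put $\tau_j:=\tau_{\Phi_j}$ and $\sigma_j:=\Phi_j^*\tau_j\Phi_j$. All these matrices are positive semidefinite.
The product rule gives
\[
\|\cN(\Phi_2'\otimes\Phi_1)\|^2=m\|\tau_1\|^2+m\|\tau_2\|^2+2\int\Tr\tau_1\,\Tr\tau_2 ,
\]
and similarly for $\Phi_3,\Phi_4$.
The two factorizations of $z^{-r}U$ in (\ref{eq:square}), together with $\int\Tr\tau_U=0$, give
\[
\|\sigma_1-\sigma_3\|^2=\|\tau_4-\tau_2\|^2=\|\cN(z^{-r}U)\|^2=\|\tau_U-rI\|^2=\half|\nabla Q|^2+mr^2 .
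\]
We expand the first two squares, use $\|\sigma_j\|=\|\tau_j\|$, and substitute in (\ref{eq:lap}). The result is
\begin{eqnarray*}
\Delta Q-\frac m2|\nabla Q|^2&=&\nu+m^2r^2+\int\left(\Tr\tau_1\,\Tr\tau_2+\Tr\tau_3\,\Tr\tau_4\right)\\
&&{}+m\int\left\{\Tr(\sigma_1\sigma_3)+\Tr(\tau_2\tau_4)\right\}.
\end{eqnarray*}
Every integrand is nonnegative, which proves (\ref{eq:A}).
If $q=0$ then $\tau_1=\tau_4=0$, because $\Phi_1$ and $\Phi_4$ have degree zero. If $p=0$ then $\tau_2=\tau_3=0$.
In either case both integrals vanish.
\qed

\section{Asymptotic Expansion of the Risk Difference}

For a prior $f$, put $\varphi:=\log(f/\pi_J)$ and define its \textit{gain} by
\begin{equation}
G_f:=-\Delta\varphi-\half|\nabla\varphi|^2=-2e^{-\varphi/2}\Delta e^{\varphi/2}. \label{eq:gain}
\end{equation}
This is the expression found in \cite{Komaki2006} for independent observations and in \cite{TK} for scalar series.
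We show that it also governs vector series. The argument starts, as in those papers, from an expansion around the maximum likelihood estimate.

\subsection{Expansion of the Bayesian spectral density}

Let $K\subset\Theta$ be compact, and let $\theta_0$ range over a compact subset of its interior.
All estimates in this section are uniform in $\theta_0$. We put
\[
L(\theta):=\frac1n\log p_\theta(x),\qquad \xi:=L-E_{\theta_0}L,\qquad D(\theta):=D(S_0\|S_\theta).
\]
The following lemma is proved in Appendix A.

\lemma{4}
(a) $E_{\theta_0}[L(\theta_0)-L(\theta)]=D(\theta)+O(n^{-1})$, locally uniformly.
The same holds for every derivative in $(\theta_0,\theta)$.\\
(b) $E_{\theta_0}\|\xi\|_{C^6(K)}^s=O(n^{-s/2})$ for every $s\ge1$.
\medskip

Fix a small $\epsilon>0$, put $\eta:=n^{-1/2+\epsilon}$, and let $\cE$ be the event $\|\xi\|_{C^6(K)}\le\eta$.
Its complement has probability $O(n^{-s})$ for every $s$.
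On $\cE$ we have $L-L(\theta_0)=-D+O(\eta)$ in $C^6(K)$.
The function $D$ vanishes only at $\theta_0$, where its Hessian is $g$.
So, for large $n$, $L$ has a unique maximizer $\mle=\theta_0+O(\eta)$ on $K$.
Moreover, for some fixed $c>0$, the difference $L(\theta)-L(\mle)$ is at most $-c|\theta-\mle|^2$ on a fixed coordinate ball
and at most $-c$ on the rest of $K$.

These bounds and the boundedness of six derivatives of $L$ allow us to apply Laplace's method uniformly on $\cE$
(see \cite{Lindley,KTK}). With $J_{ij}:=-\partial_i\partial_jL(\mle)$ and $(J^{ij})$ its inverse, it gives, uniformly in $\omega$,
\begin{eqnarray}
\hat S_f^K&=&S_{\mle}+n^{-1}e_f+O(n^{-2}), \label{eq:laplace}\\
e_f&:=&J^{ij}\left\{\half\partial_i\partial_jS+\left(\partial_i\log f+\half J^{kl}\partial_i\partial_k\partial_lL\right)\partial_jS\right\}\Big|_{\theta=\mle}.
\nonumber
\end{eqnarray}
In this section repeated indices are summed.

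\subsection{Evaluation of the expectation}

\proposition{2}
For every prior $f$ and every $\epsilon>0$,
\[
E_{\theta_0}[D(S_0\|\hat S^K_{\pi_J})]-E_{\theta_0}[D(S_0\|\hat S^K_f)]=\frac{G_f(\theta_0)}{n^2}+O(n^{-5/2+\epsilon}).
\]
\proof
Choose coordinates with $g_{ij}(\theta_0)=\delta_{ij}$. Subscripts on $S$, $D$, $\xi$ and $\varphi$ denote derivatives at $\theta_0$.
Put $\langle u,v\rangle:=\half\int\Tr(S_0^{-1}uS_0^{-1}v)$ and
\[
M_{ij,k}:=\langle S_{ij},S_k\rangle,\qquad T_{ijk}:=\int\Tr(S_0^{-1}S_iS_0^{-1}S_jS_0^{-1}S_k).
\]
The tensor $T$ is real, and conjugation reverses the order of its indices, so it is symmetric. Differentiation gives, at $\theta_0$,
\begin{equation}
\begin{array}{ll}
\partial_kg_{ij}=M_{ik,j}+M_{jk,i}-T_{ijk},\quad & D_{ijk}=M_{ij,k}+M_{jk,i}+M_{ki,j}-2T_{ijk},\\
\partial_j\log\pi_J=M_{jk,k}-\half T_{jkk}, & \Delta\varphi=\varphi_{jj}-(M_{kk,j}-\half T_{jkk})\varphi_j .
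\end{array}\label{eq:geom}
\end{equation}
The score at $\theta_0$ is $n\xi_k$. Differentiating $E_{\theta_0}[\partial_iL(\theta)]$ and $E_{\theta_0}[\partial_i\partial_jL(\theta)]$
with respect to $\theta_0$ and using Lemma 4(a), we get
\begin{equation}
\begin{array}{l}
nE[\xi_i\xi_k]=\delta_{ik}+O(n^{-1}),\\
nE[\xi_{ij}\xi_k]=D_{ijk}-\partial_kg_{ij}+O(n^{-1})=M_{ij,k}-T_{ijk}+O(n^{-1}).
\end{array}\label{eq:moments}
\end{equation}

We now work on $\cE$. The loss is a smooth function of $\hat S$ near $S_0$ in the supremum norm.
At $S_0$ its first derivative is zero and its second derivative is $\langle\cdot,\cdot\rangle$.
Since $e_f-e_{\pi_J}=J^{ij}\partial_i\varphi(\mle)\,\partial_jS_{\mle}$, Taylor expansion of (\ref{eq:laplace}) about $S_{\mle}$ gives
\begin{eqnarray}
&&D(S_0\|\hat S^K_f)-D(S_0\|\hat S^K_{\pi_J})
=\frac1n J^{ij}\partial_i\varphi(\mle)\,\partial_jD(\mle) \nonumber\\
&&\qquad{}+\frac{\varphi_j}{n^2}\left(\half\varphi_j+\half M_{kk,j}+\partial_j\log\pi_J-\half D_{jkk}\right)+O(\eta n^{-2}). \label{eq:loss}
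\end{eqnarray}
The gradient of $E_{\theta_0}L+D$ vanishes exactly at $\theta_0$, so by Lemma 4(a) it is $O(\eta/n)$ at $\mle$.
The likelihood equation therefore yields
\[
\mle^k-\theta_0^k=\xi_k+O(\eta^2),\qquad \partial_jD(\mle)=\xi_j+\xi_{jk}\xi_k+O(\eta^3).
\]
Also $J^{ij}=\delta_{ij}+\xi_{ij}-D_{ijk}\xi_k+O(\eta^2)$. Hence
\begin{equation}
J^{ij}\partial_i\varphi(\mle)\,\partial_jD(\mle)
=\varphi_j\left(\xi_j+2\xi_{jk}\xi_k-D_{jkl}\xi_k\xi_l\right)+\varphi_{jk}\xi_j\xi_k+O(\eta^3). \label{eq:poly}
\end{equation}

Outside $\cE$ both losses are bounded, because $K$ is compact, and the polynomial in (\ref{eq:poly}) has bounded second moment.
So the complement of $\cE$ is negligible in all expectations.
From (\ref{eq:moments}), (\ref{eq:loss}) and (\ref{eq:poly}), $n^2$ times the expected difference of the losses is
\[
\varphi_{jj}+\half\varphi_j\varphi_j
+\varphi_j\left\{2(M_{jk,k}-T_{jkk})-\frac32D_{jkk}+\half M_{kk,j}+\partial_j\log\pi_J\right\}+O(n\eta^3).
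\]
By (\ref{eq:geom}) the expression in braces equals $-M_{kk,j}+\half T_{jkk}$.
The total is thus $\Delta\varphi+\half|\nabla\varphi|^2+O(n^{-1/2+3\epsilon})$, and $\epsilon$ was arbitrary.
\qed

\section{Comparison between $\hat S_{\pi_J}$ and $\hat S_{\pi_t}$}

\subsection{Vector ARMA and state space models}

Write $G_t$ for the gain of $\pi_t=e^{-tQ}\pi_J$. By (\ref{eq:gain}),
\[
G_t=t\,\Delta Q-\frac{t^2}{2}|\nabla Q|^2
=\frac{t^2}{m}\left(\Delta Q-\frac m2|\nabla Q|^2\right)+t\left(1-\frac tm\right)\Delta Q ,
\]
and $\Delta e^{-tQ}=-\half G_{2t}\,e^{-tQ}$.
For $0<t\le m$ both coefficients on the right are nonnegative, so we may insert (\ref{eq:A}) and (\ref{eq:B}).
Together with Proposition 2, this proves our main theorem.

\theorem{1}
Let $m\ge1$. Consider the VARMA$(p,q)$ model, or the state space model of degree $d$ with $p=q=d/m$.
Let $0<t\le m$, let $K\subset\Theta$ be compact, and let $\epsilon>0$.
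Then, uniformly for $\theta_0$ in compact subsets of the interior of $K$,
\[
E_{\theta_0}[D(S_0\|\hat S^K_{\pi_J})]-E_{\theta_0}[D(S_0\|\hat S^K_{\pi_t})]=\frac{G_t(\theta_0)}{n^2}+O(n^{-5/2+\epsilon}),
\]
and at every point of $\Theta$,
\[
G_t\ge t\,m^2(p+q)(p+q+1)-4t^2m\,pq>0 .
\]
In particular,
\[
G_{m/2}\ge\frac{m^3}{2}\{p(p+1)+q(q+1)\},\qquad G_m\ge m^3\{p+q+(p-q)^2\},
\]
and the second inequality is an equality if $pq=0$.
For $0<t\le m/2$ the function $h=e^{-tQ}$ is positive and satisfies $\Delta h<0$.

\subsection{Vector autoregressive models}

Now let $q=0$ and $A:=(A_1,\dots,A_p)$.
Let $\sA$ be the $mp\times mp$ companion matrix, with first block row $-A$ and identity blocks just below the diagonal,
and let $\sE:=(I,0,\dots,0)'$.
The matrix $(\sE,\sA\sE,\dots,\sA^{p-1}\sE)$ is block triangular with identity diagonal, so the pair $(\sA,\sE)$ is controllable.
The covariance matrix $P$ of $(x_{t-1}',\dots,x_{t-p}')'$ solves
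\begin{equation}
P=\sA P\sA'+\sE\Sigma\sE' . \label{eq:lyap}
\end{equation}
The process is Markov of order $p$, so $e^Q=e^{Q_p}=\det P/(\det\Sigma)^p$. The metric (\ref{eq:metric}) becomes
\begin{equation}
\half\Tr(\Sigma^{-1}\dot\Sigma)^2+\Tr(\Sigma^{-1}\dot AP\dot A'). \label{eq:varmetric}
\end{equation}
Taking its determinant, we find that with respect to $\rmd A\,\rmd\Sigma$,
\begin{equation}
\pi_J\propto e^{mQ/2}(\det\Sigma)^{-\frac{m+1}{2}},\qquad
\pi_m\propto\left\{\frac{(\det\Sigma)^p}{\det P}\right\}^{m/2}(\det\Sigma)^{-\frac{m+1}{2}}. \label{eq:varprior}
\end{equation}
For $n\ge p$, the likelihood is a constant multiple of
\begin{equation}
(\det\Sigma)^{-n/2}e^{-Q/2}\exp\left\{-\half x_{1:p}'\bT_p(S)^{-1}x_{1:p}-\half\Tr(\Sigma^{-1}\bar A\Lambda_n\bar A')\right\},
\label{eq:varlik}
\end{equation}
where $x_{1:p}:=(x_1',\dots,x_p')'$, $\bar A:=(I,A)$, $\Lambda_n:=\sum_{t=p+1}^ny_ty_t'$ and $y_t:=(x_t',\dots,x_{t-p}')'$.

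\lemma{5}
If $m\ge2$ and $n\ge p$, then $\int_\Theta p_\theta(x)\pi_J(\theta)\,\rmd\theta=\infty$ for every sample.
\proof
Consider the boundary point where $-A_1$ is the direct sum of a plane rotation by $\pi/2$ and a zero matrix,
the other $A_j$ vanish, and $\Sigma=I$.
Near it, $\sA$ has a simple eigenvalue $\zeta$ close to $i$, with a smooth left eigenvector $y$,
and $\sA$ is stable exactly when $|\zeta|<1$. Controllability gives $y\sE\ne0$.

By (\ref{eq:lyap}), $yPy^*=y\sE\Sigma\sE'y^*/(1-|\zeta|^2)$, while $yPy'=y\sE\Sigma\sE'y'/(1-\zeta^2)$ stays bounded.
Hence $P$ has two eigenvalues at least $c/(1-|\zeta|)$.
Also $S=a^{-1}\Sigma a^{-*}\ge cI$, so $P\ge cI$ and $\bT_p(S)\ge cI$.
Thus (\ref{eq:varprior}) and (\ref{eq:varlik}) give
\[
p_\theta(x)\pi_J(\theta)\ge c'e^{(m-1)Q/2}\ge c''(1-|\zeta|)^{-(m-1)}
\]
near this point. The scaling $A_j\mapsto s^jA_j$ multiplies $\zeta$ by $s$, so $|\zeta|$ can be taken as a local coordinate.
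The integral therefore diverges.
\qed

A change of basis $x_t\mapsto Mx_t$, with $M\in GL(m)$, acts by $(A_j,\Sigma)\mapsto(MA_jM^{-1},M\Sigma M')$.
It preserves $g$, $Q$ and $\rmd A$.
We call a prior \textit{invariant} if $f/\pi_J$ is unchanged by this action. All the $\pi_t$ are invariant.

\theorem{2}
In the VAR$(p)$ model the following statements hold.
\begin{enumerate}
\item[(i)] The prior $\pi_m$ needs no restriction. For large $n$ its posterior on $\Theta$ is almost surely proper.
For every compact $K$ with $\theta_0$ in its interior and every $\epsilon>0$,
\[
E_{\theta_0}[D(S_0\|\hat S^K_{\pi_J})]-E_{\theta_0}[D(S_0\|\hat S^\Theta_{\pi_m})]=\frac{m^3p(p+1)}{n^2}+O(n^{-5/2+\epsilon}).
\]
\item[(ii)] If $f$ is invariant and $G_f\ge m^3p(p+1)$ on $\Theta$, then $f$ is a constant multiple of $\pi_m$.
\item[(iii)] Every prior $f$ satisfies
\[
\inf_\Theta G_f\le m^3p(p+1)+\frac{m(m^2-1)}{12}.
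\]
Hence $\pi_m$ attains more than $24/25$ of the largest possible uniform gain.
\end{enumerate}
\proof
Statement (i) follows from Theorem 1 and Appendix B.
For (ii) and (iii) we use a cutoff argument of the kind familiar from the theory of admissibility~\cite{Brown,Hartigan}.

Give $\cP$ the metric $\half\Tr(\Sigma^{-1}\dot\Sigma)^2$, with volume element $\rmd\mathrm{vol}$.
By (\ref{eq:varmetric}), the gradient of a function of $\Sigma$ has the same length on $\Theta$ as on $\cP$.
Let $\rmd\mu=e^{-mQ/2}\rmd A\,\rmd\mathrm{vol}$ be the measure of the prior $\pi_m$, and let $\dv$ be the divergence with respect to it.
By invariance, the mass $\int e^{-mQ/2}\rmd A$ of a fiber does not depend on $\Sigma$.
It is finite by Appendix C. So the image of $\mu$ on $\cP$ is a finite multiple of the volume.

The set where $Q\le j$ and $\Sigma$ lies in a given compact set is compact in $\Theta$. To see this, note that
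$S_{[0]}\ge\Sigma$ and $\det(\Sigma^{-1}S_{[0]})=e^{Q_1}\le e^Q$, whence
\begin{equation}
S_{[0]}\le e^Q\Sigma. \label{eq:var0}
\end{equation}
So $P$ is bounded on the set, and so is $P^{-1}$, because $\det P\ge(\det\Sigma)^p$.
Then (\ref{eq:lyap}) bounds $A$. At a limit point (\ref{eq:lyap}) still has a positive definite solution,
and controllability implies that $\sA$ is stable there.

Take a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put $\chi_j:=\chi(Q-j)$.
For $w\in C_c^\infty(\cP)$, the function $\zeta_j:=\chi_jw$ has compact support.
By Proposition 1, $\dv\nabla Q=\Delta Q-m|\nabla Q|^2=m^2p(p+1)-\frac m2|\nabla Q|^2$.
We integrate $\dv(\zeta_j^2\nabla Q)$ and drop the term containing the derivative of $\chi$, which is nonpositive. This gives
\[
\frac m2\int\zeta_j^2|\nabla Q|^2\rmd\mu\le m^2p(p+1)\int w^2\rmd\mu
+2\left(\int|\nabla w|^2\rmd\mu\int\zeta_j^2|\nabla Q|^2\rmd\mu\right)^{1/2}.
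\]
The left side is therefore bounded in $j$. So $\int w^2|\nabla Q|^2\rmd\mu<\infty$, and consequently
\begin{equation}
\int w^2|\nabla\chi_j|^2\rmd\mu\longrightarrow0\qquad(j\to\infty). \label{eq:cut}
\end{equation}

For a prior $f$, put $\Xi:=\half\nabla\log(f/\pi_m)$. By (\ref{eq:gain}), $G_f-G_m=-2(\dv\Xi+|\Xi|^2)$.
Hence for every smooth function $\zeta$,
\begin{equation}
\half(G_f-G_m)\zeta^2=|\nabla\zeta|^2-|\nabla\zeta-\zeta\Xi|^2-\dv(\zeta^2\Xi). \label{eq:picone}
\end{equation}

Suppose that $G_f-G_m\ge c$ on $\Theta$. Integrate (\ref{eq:picone}) with $\zeta=\zeta_j$ and let $j\to\infty$.
By (\ref{eq:cut}),
\[
\frac c2\int_\cP w^2\,\rmd\mathrm{vol}\le\int_\cP|\nabla w|^2\,\rmd\mathrm{vol}\qquad\mbox{for all }w\in C_c^\infty(\cP).
\]
The bottom of the $L^2$ spectrum of $-\Delta$ on $\cP$ is $m(m^2-1)/48$ for the metric $\Tr(\Sigma^{-1}\dot\Sigma)^2$~\cite{Terras},
and hence $m(m^2-1)/24$ for ours. So $c\le m(m^2-1)/12$.
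This is less than $1/24$ of $m^3p(p+1)$, and (iii) follows.

Suppose finally that $f$ is invariant and $G_f\ge G_m$.
Multiply (\ref{eq:picone}), with $\zeta=\chi_j$, by $w^2$ and integrate. For the divergence term we have
\[
\int w^2\,\dv(\chi_j^2\Xi)\,\rmd\mu=-\int_\cP\bar\Xi(w^2)\,\rmd\mathrm{vol},
\]
where the vector field $\bar\Xi$ on $\cP$ is the fiber integral of the $\Sigma$-component of $\chi_j^2\Xi$.
This field is $GL(m)$-invariant. Its value at $I$ commutes with all orthogonal matrices,
so $\bar\Xi(\Sigma)$ is a constant multiple of $\Sigma$.
It generates dilations, which preserve the volume, and the integral vanishes. Therefore
\[
\int w^2|\nabla\chi_j-\chi_j\Xi|^2\rmd\mu\le\int w^2|\nabla\chi_j|^2\rmd\mu .
\]
By (\ref{eq:cut}) and Fatou's lemma, $\Xi=0$.
The scaling $A_j\mapsto s^jA_j$, $0\le s\le1$, shows that $\Theta$ is connected. So $f/\pi_m$ is constant, which proves (ii).
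\qed

\section{Summary}

The Jeffreys prior is asymptotically dominated in every vector ARMA model and in every state space model of fixed degree.
One formula gives a better prior in all cases: multiply $\pi_J$ by a negative exponential of the mutual information between past and future.
The coefficient of $n^{-2}$ in the improvement can be made at least $m^3(p+q)^2/4$ throughout the parameter space.
In the VAR$(p)$ model, $\pi_m$ is the only invariant prior, up to a constant factor, that attains the best uniform gain $m^3p(p+1)$ of its class.

These statements are asymptotic and locally uniform in the parameter. They do not assert domination at a fixed sample size.
Two questions remain open. When a moving average part is present, we have not shown that the new priors can be used
without restriction to a compact set.
For vector autoregressions with $m\ge2$, the best uniform gain over all priors is determined only up to the additive term $m(m^2-1)/12$.

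\appendix

\section{Moments of the Log Likelihood}

We prove Lemma 4. Up to an additive constant,
\[
-2nE_{\theta_0}L(\theta)=\log\det\bT_n(S_\theta)+\Tr\{\bT_n(S_\theta)^{-1}\bT_n(S_{\theta_0})\}.
\]
The first term is $n\int\log\det S_\theta+Q_n$, with $0\le Q_n\le Q$.
The second term, and every derivative of either term, is a finite sum of traces of products of $\bT_n(S_\theta)^{-1}$
and matrices $\bT_n(u)$ with smooth symbols $u$. All these factors have operator norms bounded in $n$, locally uniformly in the parameters.

The matrix $\bT_n(uv)-\bT_n(u)\bT_n(v)$ is a sum of two compressed products of Hankel operators~\cite{Widom2}.
Its trace norm is thus at most $2\|\cN u\|\,\|\cN v\|$. It follows that
\[
\bT_n(S)^{-1}-\bT_n(S^{-1})=\bT_n(S)^{-1}\{I-\bT_n(S)\bT_n(S^{-1})\}
\]
also has bounded trace norm. So each of the traces equals $n$ times the integral of the trace of the product of the symbols, up to $O(1)$.
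This proves (a).

Every derivative of $n\xi$ is a centered quadratic form in a standard normal vector of length $mn$, whose matrix has bounded operator norm.
After diagonalization it is a sum of $mn$ independent centered $\chi^2_1$ variables with bounded weights.
So its absolute moment of order $s$ is $O(n^{s/2})$.
Integrate this bound, for the derivatives up to order seven, over finitely many coordinate balls covering $K$.
Sobolev's inequality then gives (b) for $s>\dim\Theta$, and hence for all $s$.

\section{Removal of the Restriction in the Autoregressive Model}

We show that the risks of $\hat S^\Theta_{\pi_m}$ and $\hat S^K_{\pi_m}$ differ by $O(n^{-s})$ for every $s$.
We take $p_\theta$ and $\pi_m$ equal to the expressions in (\ref{eq:varlik}) and (\ref{eq:varprior}).
Their product contains the factor $e^{-(m+1)Q/2}\le e^{-Q}$. So (\ref{eq:var0}) gives
\begin{equation}
\left(1+\int\Tr S_\theta\right)p_\theta\pi_m\le(1+\Tr\Sigma)(\det\Sigma)^{-\frac{n+m+1}{2}}
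\exp\left\{-\half\Tr(\Sigma^{-1}\bar A\Lambda_n\bar A')\right\}. \label{eq:env}
\end{equation}
For $\lambda>0$ and $n>mp+m+1$, a Gaussian integral in $A$ and an inverse Wishart integral in $\Sigma$ show that
\begin{equation}
\int_{\real^{m\times mp}\times\cP}(1+\Tr\Sigma)(\det\Sigma)^{-\frac{n+m+1}{2}}e^{-\lambda\Tr(\Sigma^{-1}\bar A\bar A')}\rmd A\,\rmd\Sigma
\le e^{Cn(\log n+|\log\lambda|)}. \label{eq:niw}
\end{equation}
Hence the posterior is proper and $\hat S^\Theta_{\pi_m}$ is integrable in $\omega$ whenever $\Lambda_n>0$.
This holds almost surely for large $n$.

\subsection{Contribution of typical samples}

Write $\theta_0=(A^0,\Sigma_0)$ and $\Lambda:=E_{\theta_0}[y_ty_t']$. On $\real^{m\times mp}\times\cP$ define
\[
\psi_\gamma(A,\Sigma):=\half\left\{(1-\gamma)\Tr(\Sigma^{-1}\bar A\Lambda\bar A')+\log\det(\Sigma\Sigma_0^{-1})-m\right\}.
\]
Since $\bar A\Lambda\bar A'=\Sigma_0+(A-A^0)P(\theta_0)(A-A^0)'$, the function $\psi_0$ is nonnegative,
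has compact sublevel sets, and vanishes only at $\theta_0$.
Also $\psi_\gamma(A,\Sigma)=\psi_0(A,\Sigma/(1-\gamma))+\frac m2\log(1-\gamma)$.
So we can fix $\gamma>0$ and $c>0$ such that $\psi_\gamma\ge c$ outside $K$.

Let $\cE'$ be the part of $\cE$ on which $\Lambda_n\ge(1-\gamma)n\Lambda$.
By the moment bound for quadratic forms in Appendix A, its complement has probability $O(n^{-s})$ for every $s$.
Put $c_0:=(e^m\det\Sigma_0)^{-1/2}$. On $\cE'$ the right side of (\ref{eq:env}) is at most
\[
c_0^n(1+\Tr\Sigma)(\det\Sigma)^{-\frac{m+1}{2}}e^{-n\psi_\gamma}.
\]
By (\ref{eq:niw}) this function is integrable for some fixed $n$, so its integral outside $K$ is $O(c_0^ne^{-cn})$.
On the other hand, $L=\log c_0+O(\eta)$ on $\cE$ within distance $1/n$ of $\theta_0$.
Hence $\int_Kp_\theta\pi_m\rmd\theta\ge c_0^ne^{-o(n)}$. It follows that on $\cE'$,
\[
\hat S^\Theta_{\pi_m}=(1-\delta)\hat S^K_{\pi_m}+\rho,\qquad \delta\ge0,\quad\rho\ge0,\quad\delta+\int\Tr\rho=O(e^{-cn/2}).
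\]
Both estimates are bounded below by a fixed positive multiple of $I$.
On such matrices the integrand of the loss is a Lipschitz function of $\hat S$.
So the two losses differ by $O(e^{-cn/2})$ on $\cE'$.

\subsection{Contribution of the remaining samples}

By the Cauchy-Schwarz inequality, it is enough to bound the second moment of $D(S_0\|\hat S^\Theta_{\pi_m})$ by a power of $n$.
Let $\lambda$ be the least eigenvalue of $\Lambda_n$, let $u:=\frac14\Tr(\Sigma^{-1}\bar A\Lambda_n\bar A')$,
and let $E^\pi$ denote the posterior mean. Then $\int\Tr S_\theta^{-1}=\Tr(\Sigma^{-1}\bar A\bar A')\le4u/\lambda$.
Jensen's inequality gives
\[
(\hat S^\Theta_{\pi_m})^{-1}\le E^\pi[S_\theta^{-1}],\qquad E^\pi[u]\le\log E^\pi[e^u],\qquad
\int\log\det\hat S^\Theta_{\pi_m}\le m\log E^\pi\left[\int\Tr S_\theta\right].
\]
Therefore
\[
D(S_0\|\hat S^\Theta_{\pi_m})\le C(1+\lambda^{-1})\left\{1+\log E^\pi\left[e^u\left(1+\int\Tr S_\theta\right)\right]\right\}.
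\]
The numerator of this posterior mean is bounded by (\ref{eq:env}) and (\ref{eq:niw}), with $\lambda/4$ in place of $\lambda$.
Its denominator is at least $\int_Kp_\theta\pi_m\rmd\theta\ge e^{-C(n+|x|^2)}$, where $|x|^2=\sum_t|x_t|^2$. So the loss is at most
\[
C(1+\lambda^{-1})\left(n\log n+n|\log\lambda|+|x|^2\right).
\]
We have $\lambda\le(p+1)|x|^2$, and it remains to bound the negative moments of $\lambda$.
For fixed $j_0$ and large $n$, $\Lambda_n\ge\sum_{j=1}^{j_0}y_{j(p+1)}y_{j(p+1)}'$.
These $j_0$ vectors involve disjoint observations and have a nondegenerate joint normal density.
That density is at most a constant times the density of independent centered normal variables with a large common variance.
The inverse of a Wishart matrix has moments of any prescribed order once its degrees of freedom are large enough.
So each negative moment of $\lambda$ is bounded for large $n$, and the required bound follows.

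\section{Mass of a Fiber}

For $\Sigma=I$ we have $e^Q=\det P(A)$, where $P(A)$ solves (\ref{eq:lyap}). We show that
\[
\int\{\det P(A)\}^{-m/2}\rmd A<\infty,
\]
the integral being taken over those $A$ for which $\sA$ is stable. For $M\in GL(mp)$ consider the map
\[
(M,A)\longmapsto(X,Y):=(M\sA M^{-1},M\sE),
\]
between spaces of the same dimension. We write $M_k$ for the $k$-th block row of $M$.

The map is injective. It is enough to consider $M\sA=\tilde\sA M$ and $M\sE=\sE$, with $\tilde\sA$ another companion matrix.
Then $M_{k-1}=M_k\sA$ for $k\ge2$, and $M_p(\sE,\sA\sE,\dots,\sA^{p-1}\sE)=(0,\dots,0,I)$.
These equations have the unique solution $M=I$.

At $M=I$ its differential is $\dot X=\dot M\sA-\sA\dot M-\sE\dot A$, $\dot Y=\dot M\sE$. Thus:
\begin{itemize}
\item $\dot X_k=\dot M_k\sA-\dot M_{k-1}$ for $k\ge2$, so $(\dot X_2,\dots,\dot X_p,\dot M_p)$ is a volume preserving change of variables for $\dot M$;
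\item $\dot Y_k=\dot M_p\sA^{p-k}\sE$ plus terms in $\dot X_2,\dots,\dot X_p$;
\item $\dot X_1=-\dot A$ plus terms in $\dot M$.
\end{itemize}
Since $\det(\sE,\sA\sE,\dots,\sA^{p-1}\sE)=1$, the differential has determinant $\pm1$.
Left multiplication by $M$ acts linearly on $(X,Y)$ with determinant $(\det M)^m$.
Hence $\rmd X\,\rmd Y=|\det M|^m\,\rmd_HM\,\rmd A$, where $\rmd_HM$ is the Haar measure of $GL(mp)$.

The matrix $\tilde P:=MP(A)M'$ is the solution of $\tilde P=X\tilde PX'+YY'$.
Let $\mathcal{B}$ be the part of the image on which $I\le\tilde P\le2I$.
There $XX'+YY'\le2I$, so $\mathcal{B}$ is bounded. Therefore
\[
\infty>\int_{\mathcal{B}}(\det\tilde P)^{-m/2}\rmd X\,\rmd Y
=\int\{\det P(A)\}^{-m/2}\left(\int_{I\le MP(A)M'\le2I}\rmd_HM\right)\rmd A .
\]
The Haar measure of $GL(mp)$ is also right invariant, so the inner integral is a positive constant that does not depend on $A$.
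This proves the claim.

\end{document}
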